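# Synchronous Approximation of the Rate-Distortion Function for Sampled Cyclostationary Gaussian Processes: Convergence, and Sharp Rates under Polynomially Decaying Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider lossy compression, under mean squared error, of a zero-mean cyclostationary Gaussian process sampled at an interval incommensurate with its period. Tan, Dabora and Poor expressed the rate-distortion function (RDF) as a limit superior of synchronous-sampling RDFs, assuming finite memory, diagonal dominance, low distortion and a processing delay. We show that continuity of the autocorrelation function suffices and that the limit exists, uniformly in the sampling phase.

Our main result gives the speed of convergence. Suppose that the autocorrelation function is $s$-Hölder, and that it and its Hölder constant decay as the lag to the power $-r$, where $r\ge 1/2$ and $(s,r)\ne(1,3/2)$. A synchronous approximation with detuning $h$ and period $q$ then has error
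$$O(h^{\kappa}+q^{-s}),\qquad \kappa=\min\Big\{s,\frac{2s(2r-1)}{2s+2r-1}\Big\}.$$
For small $h$, and distortion small relative to the constant defining the class, this order is attained in the worst case over the class, at every irrational sampling ratio of the model. For $r>3/2$, and hence for finite memory, we treat an arbitrary modulus of continuity.

## 1 Introduction

Communications signals are commonly modeled as continuous-time (CT) wide-sense cyclostationary (WSCS) processes, and they are sampled before compression. If the sampling interval is a rational multiple of the period of the autocorrelation function (AF), sampling is *synchronous* and the samples are again WSCS. Otherwise it is *asynchronous*, and the statistics of the samples are only almost periodic. The synchronous rate-distortion function (RDF) can be evaluated from a spectral density matrix whose size is the discrete-time period. It is therefore natural to approximate the asynchronous RDF by synchronous ones. This work determines when that is valid and how large the error can be.

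The synchronous RDF was found by Kipnis, Goldsmith and Eldar [4]. For memoryless samples and low distortion, Abakasanga, Shlezinger and Dabora [3] wrote the asynchronous RDF as a limit superior of synchronous RDFs. Tan, Dabora and Poor [2] gave a multi-letter formula for finite memory without processing delay, and conjectured that the sampling phase does not affect it [2, Remark 1].

The closest result to ours is their later theorem [1, Thm. 2]. It extends the limit-superior formula to finite memory, for a strictly diagonally dominant AF, low distortion, and a bounded delay between blocks. The formulas of [1] and [3] give neither existence of the limit nor an error bound, so a computed term of the sequence does not certify the value of the RDF. The separate question of convergence in the blocklength, for Gaussian sources with memory, is studied in [5].

**Main Contributions:** For zero-mean Gaussian sources and mean squared error we prove the following.

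1. For every continuous AF and every positive distortion, the synchronous RDFs converge to the asynchronous RDF, uniformly in the phase. Neither the phase nor a delay between long blocks changes the asynchronous RDF (Thm. 2). This removes the four restrictions of [1, Thm. 2] and proves the conjecture of [2].
2. Under polynomial decay of the AF and its increments, we bound the approximation error and prove a matching worst-case lower bound (Thm. 3). For $s$-Hölder AFs the exponent changes at the decay rate $r=s+1/2$, and no uniform rate exists at $r=1/2$. The pair $(s,r)=(1,3/2)$ is excluded. The lower bound requires small detuning and a distortion that is small relative to the class constant.

Several of our tools come from spectral theory. The block-cutting argument behind Thm. 2 is the usual one for the density of states of almost periodic operators [6]. Its quantitative form [7, Prop. 2.9] leads to an error of order $\sqrt h$ for Lipschitz coefficients. To reach order $h$ we use smooth windows with a shifted phase, an idea from work on spectral edges of Harper-like operators [8]–[10]. We combine it with a Jensen inequality of Berezin–Lieb type [11], applied to the water-filling functional. The lower bound for slowly decaying memory uses the Rudin–Shapiro signs [12].

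**Organization:** Sec. 2 sets up the model, Sec. 3 states the results, Sec. 4 discusses them, and Sec. 5 concludes. The proofs are in Appendices A–D.

## 2 Preliminaries, Model and Problem Statement

### 2.1 Notations

Rates are in nats, $j=\sqrt{-1}$, and $x^+=\max\{x,0\}$. Vectors are boldface and matrices are sans serif. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The distance from a real number $x$ to $\mathbb Z$ is $\|x\|_{\mathbb T}$.

### 2.2 Wide-Sense Cyclostationary Processes

We take the period of the statistics as the unit of time.

**Definition 1 (Source).** A *source* is a real zero-mean Gaussian process $X_c(t)$, $t\in\mathbb R$, whose AF $c(t,\lambda)\triangleq\mathbb E\{X_c(t)X_c(t+\lambda)\}$ is continuous and $1$-periodic in $t$. We put $\gamma\triangleq\max_tc(t,0)$. The source has *finite memory* if, for some $\lambda_c$, $c(t,\lambda)=0$ whenever $|\lambda|>\lambda_c$.

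A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive and satisfies
$$\omega(ah)\le\max\{1,a\}\,\omega(h),\qquad \omega(h)\ge\min\{h,1\}.\tag{1}$$
The Hölder moduli are $\omega_s(h)\triangleq\min\{h^s,1\}$, $0<s\le1$.

**Definition 2 (Source classes).** A source belongs to $\mathcal A(\omega,r,L)$ if, for all $t,\lambda$ and all $|h|\le1$,
$$|c(t,\lambda)|\le\frac{L}{(1+|\lambda|)^r},$$
$$\max\big\{|c(t+h,\lambda)-c(t,\lambda)|,\ |c(t,\lambda+h)-c(t,\lambda)|\big\}\le\frac{L\,\omega(|h|)}{(1+|\lambda|)^r}.$$

Every finite-memory source lies in some $\mathcal A(\omega,2,L)$. Indeed, its AF is bounded and uniformly continuous, so its modulus of continuity has a concave majorant that tends to $0$ at $0$.

### 2.3 Rate-Distortion Theory

**Definition 3 (RDF).** Let $\mathbf X^l$, $l\ge1$, be random vectors in $\mathbb R^l$. A pair $(R,D)$ is *achievable* if there are reconstructions $\hat{\mathbf X}^l$, each a function of $\mathbf X^l$ taking $N_l$ values, with
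$$\limsup_{l\to\infty}\tfrac1l\ln N_l\le R,\qquad\limsup_{l\to\infty}\tfrac1l\mathbb E\|\mathbf X^l-\hat{\mathbf X}^l\|^2\le D.$$
The RDF $R(D)$ is the infimum of such $R$.

### 2.4 Problem Formulation

Fix a positive integer $p$. As in [1], the sampling interval is $T_s(\epsilon)\triangleq1/(p+\epsilon)$, with $\epsilon\in[0,1)$. Let $R_\epsilon^\phi(D)$ be the RDF of the samples $X_c(\phi+iT_s(\epsilon))$, $i\ge0$, and set
$$R_\epsilon(D)\triangleq\inf_\phi R^\phi_\epsilon(D).$$
If $\epsilon=u/v$ in lowest terms, then $T_s(\epsilon)$ has denominator $q(\epsilon)\triangleq pv+u$, and the samples are WSCS with period $q(\epsilon)$. For irrational $\epsilon$ we set $q(\epsilon)=\infty$.

The delay in [1] makes successive long runs of samples independent and lets each run start at a chosen phase. Accordingly, a *delayed version* of the sampled source is a sequence of vectors $\mathbf X^l$, each a concatenation of $o(l)$ independent runs. Each run is distributed as consecutive samples at spacing $T_s(\epsilon)$, starting from its own deterministic phase. Reproducing $o(l)$ additional guard samples by zero changes neither the asymptotic rate nor the asymptotic distortion.

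### 2.5 Relevant Information-Spectrum Definitions

Let $\imath(\mathbf X^l;\hat{\mathbf X}^l)$ be the logarithm of the density of the joint law with respect to the product of the marginals. The *spectral sup-mutual information rate* $\bar I$ is the infimum of all $x$ for which $\Pr\{\imath(\mathbf X^l;\hat{\mathbf X}^l)>lx\}\to0$.

**Theorem 1 (Han [13, Thm. 5.5.1]).** If the variables $\|\mathbf X^l\|^2/l$ are uniformly integrable, then $R(D)$ is the infimum of $\bar I$ over all joint laws with $\limsup_l\frac1l\mathbb E\|\mathbf X^l-\hat{\mathbf X}^l\|^2\le D$.

Zero-mean Gaussian vectors whose entries have variance at most $\gamma$ satisfy the hypothesis, since $\mathbb E(\|\mathbf X^l\|^2/l)^2\le3\gamma^2$.

## 3 Results

We first recall [1, Thm. 2]. Let $\epsilon_n\triangleq\lfloor n\epsilon\rfloor/n$, let the source have finite memory, and put $\tau_c\triangleq\lceil(p+1)\lambda_c\rceil$. Suppose that delay is allowed and that
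$$0<D\le\min_t\Big\{c(t,0)-2\tau_c\sup_{|\lambda|>1/(p+1)}|c(t,\lambda)|\Big\}.\tag{2}$$
That theorem states that the asynchronous RDF is then $\limsup_nR_{\epsilon_n}(D)$.

**Theorem 2.** Consider any source, any $D>0$ and any irrational $\epsilon$. Then $R^\phi_\epsilon(D)=R_\epsilon(D)$ for every $\phi$, every delayed version has RDF $R_\epsilon(D)$, and
$$\lim_{\epsilon'\to\epsilon}\ \sup_\phi\big|R^\phi_{\epsilon'}(D)-R_\epsilon(D)\big|=0.\tag{3}$$
In particular, $R_\epsilon(D)=\lim_nR_{\epsilon_n}(D)$.

*Proof.* See Appendix B. ∎

For the rate of convergence we define a function $\Omega$ in two regimes.

- **Fast decay:** $r>3/2$ and $\omega$ is any modulus. Put $\Omega\triangleq\omega$.
- **Slow decay:** $1/2\le r\le3/2$, $\omega=\omega_s$ and $(s,r)\ne(1,3/2)$. With the convention $h^0=1$, put
$$\Omega(h)\triangleq h^\kappa,\qquad\kappa\triangleq\min\Big\{s,\frac{2s(2r-1)}{2s+2r-1}\Big\}.$$

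**Theorem 3.** In either regime there are constants $C$ and $L_0$, depending only on $p$, $r$ and, for slow decay, $s$, with the following properties. Let $\epsilon$ be irrational and $D>0$.

(i) For every source in $\mathcal A(\omega,r,L)$, every $\epsilon'\in[0,1)$ and every $\phi$, with $q=q(\epsilon')$,
$$\big|R^\phi_{\epsilon'}(D)-R_\epsilon(D)\big|\le C\Big(\frac LD\Big)^2\Big[\Omega(|\epsilon-\epsilon'|)+\omega(1/q)\Big].\tag{4}$$
If also $|\partial_t^2c(t,\lambda)|\le L(1+|\lambda|)^{-r}$, then $\omega(1/q)$ may be replaced by $q^{-2}$.

(ii) If $L\ge L_0D$, then for every rational $\epsilon'$ sufficiently close to $\epsilon$, with $q=q(\epsilon')$,
$$\sup_{\mathcal A(\omega,r,L)}\big|R_{\epsilon'}(D)-R_\epsilon(D)\big|\ge\frac1C\Big[\Omega(|\epsilon-\epsilon'|)+\omega(1/q)\Big].\tag{5}$$

*Proof.* Part (i) is proved in Appendix C and part (ii) in Appendix D. ∎

## 4 Examples and Discussion

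**Finite memory.** Every source admitted in [1] falls in the fast-decay regime, whether or not (2) holds. Since $|\epsilon-\epsilon_n|<1/n$ and $q(\epsilon_n)\le(p+1)n$, the error of the $n$-th approximation is $O(\omega(1/q(\epsilon_n)))$ at every phase. For prime $n>1/\epsilon$ we have $q(\epsilon_n)\ge n$, so the error is $O(\omega(1/n))$. No search over the phase is needed.

**Choice of approximants.** The continued-fraction convergents of $\epsilon$ satisfy $|\epsilon-\epsilon'|=O(q^{-2})$. For a finite-memory Lipschitz AF with bounded $\partial_t^2c$, they give an error $O(q^{-2})$ from a $q\times q$ spectral density matrix.

**Slow decay.** We have $\kappa=s$ exactly when $r\ge s+1/2$. For Lipschitz AFs the optimal exponent of the detuning is as follows.

| Decay rate $r$ | $1/2$ | $3/4$ | $1$ | $5/4$ | $>3/2$ |
|---|---|---|---|---|---|
| Exponent | $0$ | $2/5$ | $2/3$ | $6/7$ | $1$ |

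At $r=1/2$ the approximations converge for each source, but not uniformly over the class. For stationary sources the exponent $s$ persists for all $r>(1+s)/2$ (Remark C.1). The loss in the range $(1+s)/2<r<s+1/2$ is therefore caused by cyclostationarity.

**Meaning of the lower bound.** The source attaining (5) may depend on $\epsilon'$. The term $\omega(|\epsilon-\epsilon'|)$, however, is attained for all nearby $\epsilon'$ by one finite-memory source that satisfies (2); see Example 2 in Appendix D.

**Sensitivity to the sampling interval.** Under the hypotheses of Thm. 3 with $r>1/2$, the RDF is uniformly continuous on the irrational values of $\epsilon$. At a rational value it differs from the continuous extension by $O(\omega(1/q))$. Large jumps, like those reported in [3], can thus occur only at small periods.

The plots in [1, Sec. 4] are interpreted there as showing that the sequence has no limit. Thm. 2 rules this out for continuous AFs. The AF used for those plots has a jump at $\lambda_c$, so it formally lies outside both our model and that of [1].

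## 5 Conclusion

For a Gaussian WSCS source with a continuous AF, the asynchronous RDF is the limit of synchronous RDFs at every positive distortion, regardless of phase and delay. For the classes in Thm. 3 we found the exact worst-case order of the error, which has one term for the detuning and one for the period. At the excluded pair $(s,r)=(1,3/2)$, applying Thm. 3 with smaller $r$ gives every detuning exponent below $1$. We do not know whether exponent $1$ holds there.

## Appendix A: The Water-Filling Functional

For $\theta>0$ define
$$g_\theta(x)\triangleq\begin{cases}x/(2\theta),&0\le x\le\theta,\\[2pt] \frac12+\frac12\ln(x/\theta),&x>\theta,\end{cases}\qquad F_\theta(\mathsf A)\triangleq\operatorname{tr}g_\theta(\mathsf A).$$
We omit $\theta$ when it is fixed. The function $g$ is increasing and concave, and $g(x)\le\min\{x/(2\theta),\sqrt{x/\theta}\}$. Its derivative $g'(x)=1/(2\max\{x,\theta\})$ has Lipschitz constant $1/(2\theta^2)$.

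**Lemma A.1.** Let $\mathsf A$, $\mathsf B$ and $\mathsf A_y$ be $l\times l$ Hermitian positive semidefinite matrices.

(a) We have $\|g'(\mathsf A)-g'(\mathsf B)\|_F\le\|\mathsf A-\mathsf B\|_F/(2\theta^2)$ and
$$0\le F(\mathsf A)+\operatorname{tr}\{g'(\mathsf A)(\mathsf B-\mathsf A)\}-F(\mathsf B)\le\frac{\|\mathsf A-\mathsf B\|_F^2}{4\theta^2}.\tag{A.1}$$
Consequently $F$ is monotone, and
$$|F(\mathsf A)-F(\mathsf B)|\le\frac{\|\mathsf A-\mathsf B\|_1}{2\theta}\le\frac{\sqrt l\,\|\mathsf A-\mathsf B\|_F}{2\theta}.\tag{A.2}$$

(b) For every orthonormal basis $\{\mathbf u_i\}$, $F(\mathsf A)\le\sum_ig(\mathbf u_i^*\mathsf A\mathbf u_i)$. If $\mathsf A_y$ is bounded and continuous in $y$, and $\mathsf W_y$ are real diagonal matrices with $\int\mathsf W_y^2\,dy=\mathsf I$, then
$$F\Big(\int\mathsf W_y\mathsf A_y\mathsf W_y\,dy\Big)\ge\int\operatorname{tr}\{\mathsf W_y^2\,g(\mathsf A_y)\}\,dy.$$

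(c) $F(\mathsf A)\le F(\mathsf A+\mathsf B)\le F(\mathsf A)+F(\mathsf B)$.

(d) If zero-mean vectors $\mathbf X,\mathbf X'$ have covariances $\mathsf A,\mathsf B$ and $\mathbb E\|\mathbf X-\mathbf X'\|^2\le l\zeta^2$, then $|F(\mathsf A)-F(\mathsf B)|\le l\big(\zeta/\sqrt\theta+\zeta^2/(2\theta)\big)$.

*Proof.* (a) Let $(a_i,\mathbf u_i)$ and $(b_k,\mathbf v_k)$ be orthonormal eigensystems of $\mathsf A$ and $\mathsf B$. The first bound, after squaring, and (A.1) follow by summing their scalar versions at $(a_i,b_k)$ with weights $|\mathbf u_i^*\mathbf v_k|^2$. The consequences follow from $0\le g'\le1/(2\theta)$.

(b) The first claim is Jensen's inequality for the spectral measure of $\mathsf A$ at each $\mathbf u_i$. For the second, let $\mathbf u$ be a unit eigenvector of $\int\mathsf W_y\mathsf A_y\mathsf W_y\,dy$, with eigenvalue $x$. The spectral measures of $\mathsf A_y$ at $\mathsf W_y\mathbf u$ integrate to a probability measure with mean $x$. Hence $g(x)\ge\int\mathbf u^*\mathsf W_yg(\mathsf A_y)\mathsf W_y\mathbf u\,dy$. Sum over an eigenbasis.

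(c) The first inequality is monotonicity. The second is Rotfel'd's inequality, valid for every concave $g\ge0$ with $g(0)=0$ [14, Thm. IV.2.14].

(d) Put $\mathbf Z=\mathbf X'-\mathbf X$. By (A.1),
$$F(\mathsf B)-F(\mathsf A)\le2\,\mathbb E\{\mathbf X^Tg'(\mathsf A)\mathbf Z\}+\mathbb E\{\mathbf Z^Tg'(\mathsf A)\mathbf Z\}.$$
Since $xg'(x)^2\le1/(4\theta)$, we have $\mathbb E\|g'(\mathsf A)\mathbf X\|^2\le l/(4\theta)$. Apply the Cauchy–Schwarz inequality, and then exchange $\mathbf X$ and $\mathbf X'$. ∎

Let $\mathbf X^l$ be zero-mean Gaussian, with covariance $\mathsf C_l$ having eigenvalues $x_i$. Let $\mathcal R_l(D)$ be the minimum of $\frac1lI(\mathbf X^l;\hat{\mathbf X}^l)$ at per-sample distortion at most $D$. For $x>0$,
$$g_\theta(x)=\min_{0<d\le x}\Big\{\frac12\ln\frac xd+\frac d{2\theta}\Big\},$$
with minimizer $d=\min\{x,\theta\}$. Reverse water-filling [15, Thm. 10.3.3] therefore gives
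$$\frac1lF_\theta(\mathsf C_l)\le\mathcal R_l(D)+\frac D{2\theta},\quad\text{with equality if }D=\frac1l\sum_i\min\{x_i,\theta\}.\tag{A.3}$$

**Lemma A.2.** Suppose that the diagonal entries of $\mathsf C_l$ are at most $\gamma$ and that $F_\theta(\mathsf C_l)/l\to G_\theta$ for every $\theta>0$. Then, for $D>0$,
$$R(D)=\lim_{l\to\infty}\mathcal R_l(D)=\sup_{\theta\ge D}\Big\{G_\theta-\frac D{2\theta}\Big\}.$$

*Proof.* By (A.3), $\mathcal R_l(D)=\sup_{\theta\ge D}\{F_\theta(\mathsf C_l)/l-D/(2\theta)\}$. Indeed, if $D<\operatorname{tr}\mathsf C_l/l$, the water level is at least $D$, and otherwise both sides vanish.

As a function of $1/(2\theta)$, the quantity $F_\theta(\mathsf C_l)/l$ has derivative $\frac1l\sum_i\min\{x_i,\theta\}\in[0,\gamma]$. Its convergence is thus uniform on $\theta\ge D$. This proves the second equality.

For the converse, (A.3) shows that a code with distortion at most $D_l$ satisfies $\frac1l\ln N_l\ge F_\theta(\mathsf C_l)/l-D_l/(2\theta)$. Let $l\to\infty$ and optimize over $\theta$.

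For achievability, use the water-filling test channel. In the eigenbasis of $\mathsf C_l$, its information density is a sum of $l$ independent terms with total mean $l\mathcal R_l(D)$. Each nonzero term belongs to a jointly Gaussian pair, and its variance is the squared correlation coefficient, which is at most $1$. Chebyshev's inequality gives $\bar I=\lim_l\mathcal R_l(D)$, and Thm. 1 applies. ∎

## Appendix B: Proof of Thm. 2

Let $\mathcal J\triangleq[1/(p+1),1/p]$. For $\alpha\in\mathcal J$ define
$$\big(\mathsf C_l(\alpha,\phi)\big)_{i,i'}\triangleq c\big(\phi+i\alpha,(i'-i)\alpha\big),\quad0\le i,i'<l,\qquad H_l(\alpha,\phi)\triangleq F\big(\mathsf C_l(\alpha,\phi)\big).$$
We need two auxiliary lemmas. The first reduces the problem to finite memory.

**Lemma B.1.** For every source and all $\theta,\zeta>0$ there is a finite-memory source whose functions $\tilde H_l$ satisfy
$$\limsup_{l\to\infty}\ \sup_{\alpha\in\mathcal J,\ \phi}\ \frac1l\big|H_l(\alpha,\phi)-\tilde H_l(\alpha,\phi)\big|\le\zeta.\tag{B.1}$$

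*Proof.* We modify the source three times, and call the left side of (B.1) the *cost* of a modification.

*Step 1: interpolation.* Replace $X_c$ by its piecewise linear interpolant on the grid $\mathbb Z/N$, where $N\ge2(p+1)$. The source is uniformly mean-square continuous, so by Lemma A.1(d) the cost tends to $0$ as $N\to\infty$. Fix $N$ so that it is at most $\zeta/2$.

The interpolant is a linear function of the stationary Gaussian vector sequence $\mathbf V[n]\triangleq(X_c(n+i/N))_{i=0}^{N-1}$. For $\phi\in[0,1)$, its first $l$ samples are obtained by applying a matrix $\mathsf K$ to $(\mathbf V[0],\dots,\mathbf V[l])$. The rows of $\mathsf K$ have norm at most $1$, and their supports are disjoint because $\alpha\ge2/N$. Hence $\|\mathsf K\|\le1$.

*Step 2: removal of the singular spectrum.* Decompose the matrix spectral measure of $\mathbf V$ into its absolutely continuous and singular parts. In law, $\mathbf V$ is then a sum $\mathbf V_{ac}+\mathbf V_{sing}$ of independent real stationary Gaussian sequences.

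Put $n=l+1$, and let $\mathsf S_n$ be the covariance of $n$ consecutive vectors of $\mathbf V_{sing}$. By Lemma A.1(c), discarding $\mathbf V_{sing}$ changes $H_l$ by at most
$$F(\mathsf K\mathsf S_n\mathsf K^T)=F(\mathsf S_n^{1/2}\mathsf K^T\mathsf K\mathsf S_n^{1/2})\le F(\mathsf S_n).$$

Let $\mu$ be the trace of the singular spectral measure, and let $\Phi_n(f)\triangleq\frac1n|\sum_{i<n}e^{j2\pi if}|^2$ be the Fejér kernel. Apply Lemma A.1(b) with the Fourier basis of frequencies $f_0+k/n$, $0\le k<n$, in each of the $N$ components. Averaging over $f_0$ gives
$$\frac1nF(\mathsf S_n)\le N\int_0^1g\big((\Phi_n*\mu)(f)\big)\,df.$$
The Fejér means of a singular measure tend to zero almost everywhere [16, Ch. III, Sec. 8]. The integrands are bounded in $L^2$, because $g(x)^2\le x/\theta$. The integral therefore tends to zero, and this step has cost zero.

*Step 3: truncation.* In law, $\mathbf V_{ac}[n]=\sum_{i\in\mathbb Z}\mathsf Q_i\mathbf Z[n-i]$, where $\mathbf Z$ is white Gaussian noise. Here $\mathsf Q_i$ are the Fourier coefficients of the positive square root of the spectral density. They are real, and $\sum_i\|\mathsf Q_i\|_F^2<\infty$. Keeping finitely many terms and interpolating gives a finite-memory source. By Lemma A.1(d), the cost is at most $\zeta/2$ if enough terms are kept. ∎

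**Lemma B.2.** For every source, $\theta>0$ and $\alpha\in\mathcal J$, the limit $G_\theta(\alpha,\phi)\triangleq\lim_lH_l(\alpha,\phi)/l$ exists uniformly in $\phi$. It has periods $1$ and $\alpha$ in $\phi$. If $\alpha$ is irrational, it is a constant $G_\theta(\alpha)$, and
$$\lim_{\beta\to\alpha}\ \sup_\phi|G_\theta(\beta,\phi)-G_\theta(\alpha)|=0.\tag{B.2}$$

*Proof.* All the assertions pass to the limit $\zeta\to0$ in (B.1), so we may assume finite memory.

Cutting a block into two independent parts deletes a bounded number of covariance entries, each of magnitude at most $\gamma$. By (A.2), this changes $F$ by at most a constant $b$ independent of $l$, $\alpha$ and $\phi$. Hence, with $n=\lfloor l/k\rfloor$,
$$\Big|H_l(\alpha,\phi)-\sum_{i<n}H_k(\alpha,\phi+ik\alpha)\Big|\le nb+\frac{k\gamma}{2\theta}.$$

Let $A_k(\alpha,\phi)$ be the mean of $H_k(\alpha,\cdot)/k$ over the closure of $\phi+k\alpha\mathbb Z$ modulo $1$. Averages of a continuous function along a circle rotation converge uniformly to such a mean. Therefore
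$$\limsup_{l\to\infty}\ \sup_\phi\big|H_l(\alpha,\phi)/l-A_k(\alpha,\phi)\big|\le b/k.$$
Since $k$ is arbitrary, $H_l/l$ is uniformly Cauchy, and its limit satisfies $|G-A_k|\le b/k$. Cutting off the first sample shows that $\alpha$ is a period.

Let $\alpha$ be irrational. Then $A_k(\alpha,\cdot)$ is constant, and so is $G(\alpha,\cdot)$. As $\beta\to\alpha$, the orbit closure for $k\beta$ is either the circle or an equally spaced grid whose size tends to infinity. Since $H_k$ is uniformly continuous, $A_k(\beta,\cdot)\to A_k(\alpha,\cdot)$ uniformly. Letting $k\to\infty$ gives (B.2). ∎

*Proof of Thm. 2.* Lemmas A.2 and B.2 give, for every $\epsilon'\in[0,1)$,
$$R^\phi_{\epsilon'}(D)=\sup_{\theta\ge D}\Big\{G_\theta\big(T_s(\epsilon'),\phi\big)-\frac D{2\theta}\Big\}.\tag{B.3}$$
For irrational $\epsilon'$ this does not depend on $\phi$. All the functions $G_\theta$ are $\gamma$-Lipschitz in $1/(2\theta)$, so (B.2) holds uniformly on $\theta\ge D$. This proves (3).

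Now let $\alpha=T_s(\epsilon)$ and fix $\theta$. By uniform convergence, for each $\zeta>0$ there is $b_\zeta$ such that $|H_n(\alpha,\phi)-nG_\theta(\alpha)|\le\zeta n+b_\zeta$ for all $n$ and $\phi$. The covariance $\mathsf C_l$ of a delayed version is block diagonal with $o(l)$ blocks. Summing over the blocks gives $F_\theta(\mathsf C_l)/l\to G_\theta(\alpha)$. By Lemma A.2, its RDF is $R_\epsilon(D)$. ∎

## Appendix C: Proof of Thm. 3(i)

Multiplying the AF and $D$ by the same factor preserves all RDFs, so we take $L=1$. Then $G_\theta\le1/(2\theta)$, and we can make three reductions.

- If $D\ge1$, all the RDFs vanish by (B.3). We assume $D<1$.
- If $r=1/2$, then $\Omega=1$, and the claim follows from $0\le R^\phi_{\epsilon'}(D)\le1/(2D)$. We assume $r>1/2$.
- If $r=3/2$ and $s<1$, we replace $r$ by $s+1/2$. This enlarges the class and keeps $\kappa=s$. We assume $r\ne3/2$.

Put $\rho\triangleq\min\{r-1/2,1\}$. The symbol $\lesssim$ hides constants depending only on $p$, $r$ and, for slow decay, $s$.

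Let $\alpha,\beta\in\mathcal J$ and $\delta\triangleq\alpha-\beta$. For $m\in\mathbb Z$ and all real $t,h$, Definition 2 gives
$$|c(t,m\beta)|\lesssim(1+|m|)^{-r},\qquad|c(t+h,m\alpha)-c(t,m\beta)|\lesssim\frac{\omega(|h|)+\omega(|m\delta|)}{(1+|m|)^{r}}.\tag{C.1}$$
When $|h|>1$ or $|m\delta|>1$, the second estimate follows from the first.

The central estimate concerns the phase average $\bar G_\theta(\alpha)\triangleq\int_0^1G_\theta(\alpha,\phi)\,d\phi$.

**Lemma C.1.** For all $\alpha,\beta\in\mathcal J$, $\ |\bar G_\theta(\alpha)-\bar G_\theta(\beta)|\lesssim\theta^{-2}\,\Omega(|\delta|)$.

*Proof.* Assume $\delta\ne0$, and fix $l$ and a width $M>0$. No constant below depends on $l$ or $M$. We write $m=i'-i$ for the lag of the entry $(i,i')$.

*Step 1: windowing.* Let $w(y)\triangleq(2\pi M^2)^{-1/4}e^{-y^2/(4M^2)}$ and $\mathsf W_y\triangleq\operatorname{diag}(w(i-y))_{i<l}$. Then $\int_{\mathbb R}\mathsf W_y^2\,dy=\mathsf I$. Define
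$$\tilde{\mathsf B}(\phi)\triangleq\int_{\mathbb R}\mathsf W_y\,\mathsf C_l(\alpha,\phi-y\delta)\,\mathsf W_y\,dy.$$
Apply Lemma A.1(b) and integrate over $\phi$. By periodicity the shift $y\delta$ disappears, and
$$\int_0^1H_l(\alpha,\phi)\,d\phi\le\int_0^1F\big(\tilde{\mathsf B}(\phi)\big)\,d\phi.\tag{C.2}$$
The product $w(i-y)w(i'-y)$ equals $e^{-m^2/(8M^2)}$ times the Gaussian density in $y$ with mean $i+m/2$ and variance $M^2$. Thus, for a standard Gaussian $\xi$,
$$\big(\tilde{\mathsf B}(\phi)\big)_{i,i'}=e^{-m^2/(8M^2)}\ \mathbb E\,c\big(\phi+i\beta-m\delta/2+M\delta\xi,\ m\alpha\big).\tag{C.3}$$

*Step 2: comparison with spacing $\beta$.* Give the $1$-periodic Hermitian-matrix-valued functions the real inner product $\langle\mathsf A,\mathsf A'\rangle\triangleq\frac1l\int_0^1\operatorname{tr}\{\mathsf A\mathsf A'\}\,d\phi$, with norm $\|\cdot\|_2$. Define orthogonal operators $U_{u,v}$ by
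$$\big((U_{u,v}\mathsf A)(\phi)\big)_{i,i'}\triangleq e^{jvm}\big(\mathsf A(\phi+u)\big)_{i,i'}.$$
Let $U\triangleq U_{M\delta\xi,\ \xi'/(2M)}$, where $\xi,\xi'$ are independent standard Gaussians, and let $\mathcal P\triangleq\mathbb EU$. Put $\mathsf B(\phi)\triangleq\mathsf C_l(\beta,\phi)$, $\mathsf Y\triangleq g'(\mathsf B)$, and
$$\big(\mathsf E(\phi)\big)_{i,i'}\triangleq c(\phi+i\beta-m\delta/2,\ m\alpha)-c(\phi+i\beta,\ m\beta).$$
The matrix $\mathsf E$ is symmetric and has zero diagonal. Equation (C.3) says that $\tilde{\mathsf B}=\mathcal P(\mathsf B+\mathsf E)$. By (C.2) and (A.1),
$$\frac1l\int_0^1\big[H_l(\alpha,\phi)-H_l(\beta,\phi)\big]d\phi\le\langle\mathsf Y,\mathcal P\mathsf B-\mathsf B\rangle+\langle\mathsf Y,\mathcal P\mathsf E\rangle.\tag{C.4}$$

*Step 3: the first term is quadratic.* By (C.1), $\|U_{u,0}\mathsf B-\mathsf B\|_2\lesssim\omega(|u|)$, and
$$\|U_{0,v}\mathsf B-\mathsf B\|_2^2\lesssim\sum_m\frac{\min\{1,m^2v^2\}}{(1+|m|)^{2r}}\lesssim|v|^{2\rho}.$$
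For $r<3/2$, the last bound follows by splitting the sum at $|m|=1/|v|$. Hence
$$\|U_{u,v}\mathsf B-\mathsf B\|_2\lesssim\omega(|u|)+|v|^\rho.\tag{C.5}$$
Each $U_{u,v}$ is a shift of $\phi$ followed by conjugation with a diagonal unitary matrix. Therefore $U_{u,v}\mathsf Y=g'(U_{u,v}\mathsf B)$, and Lemma A.1(a) gives
$$\|U_{u,v}\mathsf Y-\mathsf Y\|_2\lesssim\theta^{-2}\big(\omega(|u|)+|v|^\rho\big).\tag{C.6}$$
The operators $U$ and $U^{-1}$ have the same law, so
$$\langle\mathsf Y,\mathcal P\mathsf B-\mathsf B\rangle=-\tfrac12\,\mathbb E\langle U\mathsf Y-\mathsf Y,\ U\mathsf B-\mathsf B\rangle\lesssim\theta^{-2}\big[\omega(M|\delta|)^2+M^{-2\rho}\big].$$
Here we used (C.5), (C.6) and (1).

*Step 4: the second term.* For $k\ge0$, let $\Pi_k$ be the orthogonal projection that keeps the entries with $2^k\le|m|<2^{k+1}$. On these entries $|e^{jm2^{-k}}-1|\ge2\sin(1/2)$. Hence (C.6), with $u=0$ and $v=2^{-k}$, gives
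$$\|\Pi_k\mathsf Y\|_2\lesssim\theta^{-2}\,2^{-k\rho}.$$
The contraction $\mathcal P$ commutes with $\Pi_k$, so (C.1) gives
$$\|\Pi_k\mathcal P\mathsf E\|_2\le\|\Pi_k\mathsf E\|_2\lesssim2^{-k\rho}\,\omega(2^k|\delta|).$$
The diagonal of $\mathcal P\mathsf E$ vanishes. Summing over $k$, we find that the left side of (C.4) is at most a constant times
$$\theta^{-2}\Big[\omega(M|\delta|)^2+M^{-2\rho}+\sum_{k\ge0}4^{-k\rho}\,\omega(2^k|\delta|)\Big].\tag{C.7}$$

*Step 5: choice of width.* For fast decay, $\rho=1$. Take $M=\omega(|\delta|)^{-1/2}\ge1$. By (1), the bracket in (C.7) is at most $4\,\omega(|\delta|)$.

For slow decay, take $M=|\delta|^{-s/(s+\rho)}$. Each of the first two terms is then at most $|\delta|^{2s\rho/(s+\rho)}\le|\delta|^\kappa$. Since $\omega_s(h)\le h^\kappa$ and $\kappa<2\rho$, the sum is also $\lesssim|\delta|^\kappa$.

Let $l\to\infty$, and then exchange $\alpha$ and $\beta$. ∎

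**Remark C.1.** For a stationary source $U_{u,0}\mathsf B=\mathsf B$, so the first term of (C.7) is absent and we may let $M\to\infty$. For $\omega=\omega_s$, the remaining sum is $\lesssim|\delta|^s$ whenever $2\rho>s$.

It remains to control the dependence on the phase.

**Lemma C.2.** For any source, if $\beta\in\mathcal J$ has denominator $q$ in lowest terms, then for all $\phi,\phi'$,
$$|G_\theta(\beta,\phi)-G_\theta(\beta,\phi')|\le\frac1{2\theta}\Big(\sum_m\ \sup_{t,\ |h|\le1/q}|c(t+h,m\beta)-c(t,m\beta)|^2\Big)^{1/2}.$$

*Proof.* The periods $1$ and $\beta$ generate the period $1/q$, so we may assume $|\phi-\phi'|\le1/q$. Apply (A.2) to $\mathsf C_l(\beta,\phi)$ and $\mathsf C_l(\beta,\phi')$, divide by $l$, and let $l\to\infty$. ∎

*Proof of Thm. 3(i).* Take $\alpha=T_s(\epsilon)$ and $\beta=T_s(\epsilon')$, so that $|\delta|\le|\epsilon-\epsilon'|$. By Lemma C.2 and (C.1),
$$|G_\theta(\beta,\phi)-\bar G_\theta(\beta)|\lesssim\omega(1/q)/\theta.$$
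For irrational $\beta$ the left side is zero. Also $\bar G_\theta(\alpha)=G_\theta(\alpha)$. Lemma C.1 and (B.3), in which $\theta\ge D$ and $D<1$, now give (4).

Suppose that the bound on $\partial_t^2c$ holds. By periodicity $\partial_tc$ obeys the same bound. Apply (A.1) to $\mathsf A=\mathsf C_l(\beta,\phi)$ and each of $\mathsf B_\pm=\mathsf C_l(\beta,\phi\pm h)$. We have
$$\|\mathsf B_\pm-\mathsf A\|_F\lesssim|h|\sqrt l,\qquad\|\mathsf B_++\mathsf B_--2\mathsf A\|_F\lesssim h^2\sqrt l.$$
Hence, for $\theta\ge D$,
$$\big|G_\theta(\beta,\phi+h)+G_\theta(\beta,\phi-h)-2G_\theta(\beta,\phi)\big|\lesssim h^2/D^2.$$
The integral of this second difference over $0\le h\le1/(2q)$, multiplied by $q$, equals $\bar G_\theta(\beta)-G_\theta(\beta,\phi)$. The phase term is therefore $\lesssim(qD)^{-2}$. ∎

## Appendix D: Proof of Thm. 3(ii)

Let $\mathcal E$ be the supremum in (5). Put $\alpha=T_s(\epsilon)$, $\beta=T_s(\epsilon')$, $\delta=\alpha-\beta$ and $\eta\triangleq1/(4(p+1))$. Since $|\delta|\ge|\epsilon-\epsilon'|/(p+1)^2$, it suffices to bound $\mathcal E$ below by constant multiples of $\omega(1/q)$ and of $\Omega(|\delta|)$.

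Each example below lies in $\mathcal A(\omega,r,L_1)$, where $L_1$ depends only on $p$ and $r$, and is evaluated at a distortion $D_1\ge e^{-2}$. Multiplying its AF by $D/D_1$ gives the same RDFs at distortion $D$. The scaled source lies in $\mathcal A(\omega,r,L)$ if $L\ge e^2L_1D$, so we take $L_0=e^2L_1$.

All the examples have the form
$$c(t,\lambda)=\sigma(t)\sigma(t+\lambda)\Gamma(\lambda),\qquad\Gamma(\lambda)=\chi(\lambda)+a\sum_{|m|\le M}b_m\,\chi(\lambda-m\alpha).\tag{D.1}$$
The ingredients satisfy the following conditions.

- $\sigma$ is continuous and $1$-periodic.
- $\chi$ is continuous, even and convex on $[0,\infty)$, with $\chi(0)=1$ and $\chi(\lambda)=0$ for $|\lambda|\ge\eta$.
- $b_m=b_{-m}$ is real and vanishes for $m=0$ and for $|m|>M$. The function $\hat b(x)\triangleq\sum_mb_me^{jmx}$ satisfies $a|\hat b|\le1$.

By Pólya's criterion [17, Sec. XV.3], such a $\chi$ has a nonnegative Fourier transform. The transform of $\Gamma$ is that of $\chi$ multiplied by $1+a\hat b(2\pi\alpha f)\ge0$. Thus (D.1) is the AF of a stationary Gaussian process multiplied by $\sigma(t)$.

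If $M|\delta|\le\eta$, then $|m\beta-m'\alpha|\ge3\eta$ whenever $m\ne m'$ and $|m'|\le M$. Hence
$$\Gamma(0)=1,\qquad\Gamma(m\alpha)=ab_m,\qquad\Gamma(m\beta)=ab_m\chi(m\delta)\quad(m\ne0).\tag{D.2}$$

### Example 1: the period term

Take $a=0$, $\chi(\lambda)=(1-|\lambda|/\eta)^+$ and $\ln\sigma(t)=\omega(1/q)\cos(2\pi qt)$. By (1), the increments of $\ln\sigma$ are at most
$$\omega(1/q)\min\{2,2\pi q|h|\}\le2\pi\,\omega(|h|),$$
so the source is in the required class.

The samples are independent, with variances at least $D_1=e^{-2}$. The RDF at $D_1$ is therefore $1$ plus the limiting average of $\ln\sigma$ over the sampling times. This gives $R_\epsilon(D_1)=1$ and $R^\phi_{\epsilon'}(D_1)=1+\omega(1/q)\cos(2\pi q\phi)$. Minimizing over $\phi$,
$$\mathcal E\ge\omega(1/q).\tag{D.3}$$

### Example 2: the detuning term

Take $\sigma=1$, $M=1$, $b_{\pm1}=1$, $a=1/12$ and $\chi(\lambda)=(1-\omega(|\lambda|)/\omega(\eta))^+$. The increments of $\chi$ are at most $\omega(|h|)/\eta$, so the source is in the required class. It has $\tau_c\le3$ and satisfies (2) at $D_1=1/2$.

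Let $|\delta|\le\eta$. By (D.2), the samples are stationary with spectral density $1+2y\cos(2\pi f)>D_1$. Here $y=1/12$ at spacing $\alpha$, and $y=\chi(\delta)/12$ at spacing $\beta$. The RDF is
$$\frac12\int_0^1\ln\frac{1+2y\cos(2\pi f)}{D_1}\,df=\frac12\ln\Big(1+\sqrt{1-4y^2}\Big).$$
Its derivative with respect to $y^2$ is at most $-1/2$. Hence
$$\mathcal E\ge\frac{1-\chi(\delta)^2}{288}\ge\frac{\omega(|\delta|)}{288}.\tag{D.4}$$

Inequalities (D.3) and (D.4) prove (5) for fast decay, and for slow decay when $\kappa=s$.

### Example 3: the detuning term when $\kappa<s$

Now $\omega=\omega_s$, $\rho=r-1/2\in[0,s)$ and $\kappa=2s\rho/(s+\rho)$.

*Step 1: construction.* Let $k_0\ge1$ be a large constant depending only on $p$ and $s$. Put $k_1\triangleq\lceil k_0|\delta|^{-\rho/(s+\rho)}\rceil$ and $d\triangleq\frac12\|4\alpha\|_{\mathbb T}>0$. By the triangle inequality, some $k\in\{k_1,k_1+1\}$ satisfies $\|4k\alpha\|_{\mathbb T}\ge d$. Set
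$$a\triangleq k^{-s},\qquad M\triangleq\Big\lfloor\frac1{k|\delta|}\Big\rfloor.$$
As $\delta\to0$, we have $k|\delta|\to0$ and $M\to\infty$. For large $k_0$,
$$M|\delta|\le\frac1k\le a\le\min\Big\{\eta,\frac1{26}\Big\},\qquad aM^\rho\le1,\qquad a^2\ge(3k_0)^{-2s}|\delta|^\kappa.\tag{D.5}$$

By [12, Thm. I], there are signs $z_m=\pm1$ such that $|\sum_{m=1}^Mz_me^{jmx}|\le5\sqrt M$ for all $M$ and $x$. In (D.1), take $\chi(\lambda)=(1-|\lambda|/\eta)^+$ and
$$\sigma(t)=1+a\cos(2\pi kt),\qquad b_m=\frac{z_{|m|}\cos(\pi km\alpha)}{\sqrt M},\quad1\le|m|\le M.$$
Then $|\hat b|\le10$ and $\sum_mb_m^2\le2$.

The increments of $\sigma$ are at most $2\pi a(k|h|)^s=2\pi|h|^s$. The translated copies of $\chi$ have disjoint supports in $|\lambda|\le M+1$, and their heights are at most $aM^{-1/2}\le M^{-r}$. The source is therefore in the required class.

*Step 2: the sampled covariances.* For $\nu\in\{\alpha,\beta\}$, (D.2) gives
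$$\mathsf C_l(\nu,0)=(\mathsf I+a\mathsf V_\nu)(\mathsf I+a\mathsf T_\nu)(\mathsf I+a\mathsf V_\nu),\qquad\mathsf V_\nu\triangleq\operatorname{diag}\big(\cos(2\pi ki\nu)\big)_{i<l}.$$
Here $\mathsf T\triangleq\mathsf T_\alpha$ and $\mathsf T_\beta$ are the Toeplitz matrices with entries $b_m$ and $b_m\chi(m\delta)$, respectively.

We have $\|\mathsf T\|\le10$. Also $\|\mathsf T_\beta\|\le10$, because $\mathsf T_\beta$ is the entrywise product of $\mathsf T$ with a positive semidefinite matrix of unit diagonal. By (D.5), $\|\mathsf T_\beta-\mathsf T\|_F\le\sqrt{2l}\,a/\eta$.

Put $\mathsf Z_\nu\triangleq(\mathsf C_l(\nu,0)-\mathsf I)/a$. Expanding the product gives
$$\|\mathsf Z_\nu\|\le12+21a+10a^2\le13,\qquad\|\mathsf Z_\nu-2\mathsf V_\nu-\mathsf T\|_F=O(a\sqrt l).$$
Here and below, the constants in $O(\cdot)$ depend only on $p$. All eigenvalues of $\mathsf C_l(\nu,0)$ thus lie in $\mathcal I\triangleq[1-13a,1+13a]\subseteq[1/2,3/2]$, and
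$$\tfrac1l\operatorname{tr}\mathsf Z_\nu^4=\tfrac1l\operatorname{tr}(2\mathsf V_\nu+\mathsf T)^4+O(a).\tag{D.6}$$

*Step 3: the fourth moments differ.* Take $\delta$ so small that $k|\delta|\le d/8$. Then $4k\nu$, $k\nu$ and $k\nu+k\alpha$ are all at distance at least $d/8$ from $\mathbb Z$. Writing $\mathsf V=\mathsf V_\nu$,
$$\operatorname{tr}(2\mathsf V+\mathsf T)^4=\operatorname{tr}\big\{16\mathsf V^4+32\mathsf V^3\mathsf T+16\mathsf V^2\mathsf T^2+8\mathsf V\mathsf T^3+\mathsf T^4+8\mathsf V\mathsf T\mathsf V\mathsf T\big\}.$$
The second term has zero trace, since $b_0=0$. The diagonals of $\mathsf T^2$ and $\mathsf T^3$ are constant except for $O(M)$ boundary entries. Since $4k\nu\notin\mathbb Z$, the diagonals of $\mathsf V$, $\mathsf V^2$ and $\mathsf V^4$ have limiting means $0$, $1/2$ and $3/8$. After division by $l$, the first five terms therefore have the same limits for $\nu=\alpha$ and $\nu=\beta$.

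For the last term, let $S(x)\triangleq\frac1M\sum_{m=1}^M\cos(2\pi mx)$. Then
$$\lim_{l\to\infty}\tfrac1l\operatorname{tr}\{\mathsf V\mathsf T\mathsf V\mathsf T\}=\tfrac12\sum_mb_m^2\cos(2\pi km\nu)=\tfrac12S(k\nu)+\tfrac14S(k\nu+k\alpha)+\tfrac14S(k\nu-k\alpha).$$
We have $|S(x)|\le|\sin(\pi Mx)|/(M|\sin(\pi x)|)$, so the first two terms on the right are $O(1/(dM))$. For $\nu=\alpha$, the third equals $1/4$. For $\nu=\beta$ its magnitude is at most $1/(4M)$, because $0\le1-Mk|\delta|<k|\delta|$.

By (D.6), for large $l$ the normalized traces of $\mathsf Z_\alpha^4$ and $\mathsf Z_\beta^4$ differ by $2+O(a)+O(1/(dM))$. Choose $k_0$ large and then $|\delta|$ small. With $P(x)\triangleq(x-1)^4$, we obtain
$$\liminf_{l\to\infty}\tfrac1l\operatorname{tr}\big\{P(\mathsf C_l(\alpha,0))-P(\mathsf C_l(\beta,0))\big\}\ge a^4.\tag{D.7}$$
The first moments agree: $\frac1l\operatorname{tr}\mathsf C_l(\nu,0)\to1+a^2/2$ for both values of $\nu$.

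*Step 4: from moments to RDFs.* Put $x_0\triangleq1-13a$ and $\psi(x)\triangleq-2x^2P''(x)$. The second derivative $g_\theta''(x)$ equals $-1/(2x^2)$ for $x>\theta$ and $0$ for $x<\theta$. Hence
$$P(x)-\psi(x_0)\,g_{x_0}(x)-\int_{\mathcal I}\psi'(\theta)\,g_\theta(x)\,d\theta$$
is affine on $\mathcal I$. Moreover, $|\psi(x_0)|+\int_{\mathcal I}|\psi'|=O(a^2)$. The affine part does not contribute to (D.7). Therefore, for an absolute constant $C_1$,
$$\sup_{\theta\in\mathcal I}\big|G_\theta(\alpha)-G_\theta(\beta,0)\big|\ge a^2/C_1.\tag{D.8}$$

For $\theta\in\mathcal I$, the distortion giving equality in (A.3) lies in $\mathcal I$. The functions $\mathcal R_l$ are $1$-Lipschitz on $[1/2,\infty)$, so they converge uniformly on $\mathcal I$. It follows that, for both sampled processes,
$$G_\theta=\min_{D'\in\mathcal I}\Big\{R(D')+\frac{D'}{2\theta}\Big\},\qquad\theta\in\mathcal I.$$
By (D.8), some $D_1\in\mathcal I$ satisfies $|R^0_{\epsilon'}(D_1)-R_\epsilon(D_1)|\ge a^2/C_1$.

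*Step 5: the optimal phase.* We have $\sum_m\Gamma(m\beta)^2\le1+2a^2$, and the increments of $\sigma$ are at most $2\pi|h|^s$. Lemma C.2 and (B.3) thus give $|R^0_{\epsilon'}(D_1)-R_{\epsilon'}(D_1)|\le C_2q^{-s}$, with $C_2$ absolute. Consequently $\mathcal E\ge a^2/C_1-C_2q^{-s}$. Combining this with (D.3) and (D.5),
$$(1+C_2)\,\mathcal E\ge\frac{a^2}{C_1}\ge\frac{|\delta|^\kappa}{C_1(3k_0)^{2s}}.$$
Together with (D.3), this proves (5). ∎

## References

[1] Z. Tan, R. Dabora and H. V. Poor, "The rate-distortion function for sampled cyclostationary Gaussian processes with memory and with bounded processing delay: Extended version with proofs," arXiv:2507.00656, 2025.

[2] Z. Tan, R. Dabora and H. V. Poor, "On the rate-distortion function for sampled cyclostationary Gaussian processes with memory: Extended version with proofs," arXiv:2405.11405, 2024.

[3] E. Abakasanga, N. Shlezinger and R. Dabora, "On the rate-distortion function of sampled cyclostationary Gaussian processes," *Entropy*, vol. 22, no. 3, 2020.

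[4] A. Kipnis, A. J. Goldsmith and Y. C. Eldar, "The distortion rate function of cyclostationary Gaussian processes," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

[5] E. Tasci and V. Kostina, "Dispersion of Gaussian sources with memory," arXiv:2602.09176, 2026.

[6] J. Avron and B. Simon, "Almost periodic Schrödinger operators II. The integrated density of states," *Duke Math. J.*, vol. 50, 1983.

[7] A. Avila, Y. Last, M. Shamis and Q. Zhou, "On the abominable properties of the almost Mathieu operator with well approximated frequencies," arXiv:2110.07974.

[8] J. Bellissard, "Lipshitz continuity of gap boundaries for Hofstadter-like spectra," *Commun. Math. Phys.*, vol. 160, 1994.

[9] G. Nenciu, "On the smoothness of gap boundaries for generalized Harper operators," arXiv:math-ph/0309009.

[10] H. D. Cornean and R. Purice, "Spectral edge regularity of magnetic Hamiltonians," arXiv:1406.6624.

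[11] F. A. Berezin, "Covariant and contravariant symbols of operators," *Math. USSR Izv.*, vol. 6, 1972; E. H. Lieb, "The classical limit of quantum spin systems," *Commun. Math. Phys.*, vol. 31, 1973.

[12] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, 1959.

[13] T. S. Han, *Information-Spectrum Methods in Information Theory*. Springer, 2003.

[14] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[16] A. Zygmund, *Trigonometric Series*, vol. I, 2nd ed. Cambridge University Press, 1959.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
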